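# Graph Laplacian Estimation by Proximal Newton: Step Sizes and the Worst-Case Number of Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum likelihood estimate of a graph Laplacian on $p$ nodes can be computed by a proximal Newton method that keeps the Laplacian constraints inside each Newton problem. We ask how many such problems the method must solve in the worst case, and how this depends on its step sizes. With Armijo's linesearch the answer is $\Theta(p)$, even from the best tree model. A predetermined schedule of short steps is polynomially faster: it reaches accuracy $\epsilon$ in $O(p^{1/3}+\log\log(1/\epsilon))$ iterations on every data set. The exponent is optimal. We construct data on which every choice of step sizes or momentum needs $\Omega(p^{1/3}/\log^{2/3}p)$ iterations, with or without a free set. Finally, a first-order warm start gets below this barrier, with $O((p\log p)^{1/4}+\log\log(1/\epsilon))$ iterations in total.

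## 1 INTRODUCTION

Learning a weighted graph from signals observed on its nodes is a basic task in statistics and signal processing. A standard model is a Gaussian Markov random field whose precision matrix is the Laplacian of the graph (Egilmez et al., 2017). Its maximum likelihood estimate (MLE) solves a convex problem in $p(p-1)/2$ nonnegative edge weights. Several sparse estimators solve the same problem repeatedly with modified edge costs (Ying et al., 2020, 2021).

Medvedovsky et al. (2024) introduced NewGLE, a proximal Newton method for this model, which has since served as a reference solver for the MLE (Kjellson et al., 2026). Each iteration minimizes a quadratic model over the cone of Laplacians and then applies Armijo's rule. The authors prove that limit points are stationary, without a rate. The theory of self-concordant functions gives $O(p)$ iterations from a good starting point, and square-root bounds for path-following variants. It does not say whether these bounds reflect the behavior of the method, or whether a linesearch is the right way to choose the step.

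**Contribution.** We determine the worst-case number of iterations for the convex problem, up to a factor $\log^{2/3}p$. The table gives the counts needed to come within $1$ of the optimal objective value.

| Method | Iterations | Statement |
|---|---|---|
| Armijo's rule | $\Theta(p)$ | Theorem 4 |
| Predetermined short steps | $O(p^{1/3})$ | Theorem 1 |
| Any step sizes or momentum | $\Omega(p^{1/3}/\log^{2/3}p)$ | Theorem 3 |
| Multiplicative warm start, then short steps | $O((p\log p)^{1/4})$ | Theorem 2 |

All bounds are independent of the conditioning of the data. The upper bounds rely on the design choice that distinguishes NewGLE from proximal Newton for the graphical lasso: the solution of the Newton problem is itself a Laplacian, and hence positive semidefinite. The lower bounds hold for the unpenalized MLE with all pairs of nodes available as edges.

**Organization and notation.** Section 2 formulates the problem. Section 3 presents the short-step method, and Section 4 discusses related work. Section 5 gives the lower bounds, and Section 6 concludes. The proofs are in the appendices.

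We put $n=p-1$. For matrices, $\|\cdot\|$ is the Frobenius norm and $\langle\cdot,\cdot\rangle$ is the trace inner product. For a pair of nodes $e=ab$, the vector $\chi_e$ has entries $+1$ at $a$, $-1$ at $b$, and zero elsewhere. Logarithms are natural.

## 2 PROBLEM FORMULATION

### 2.1 The Constrained MLE

A vector $w\ge0$ indexed by pairs of nodes defines the Laplacian $\mathcal P(w)=\sum_e w_e\chi_e\chi_e^T$. We call $w$ *connected* if its support is a connected spanning graph. Let $A(w)$ be the $n\times n$ matrix of $\mathcal P(w)$ on $\mathbf 1^\perp$, in a fixed orthonormal basis. Given an empirical covariance $S$, put $c_e=\chi_e^TS\chi_e$ and assume $c_e>0$. The MLE solves

$$
\min_{w\ge0}\;F(w)=c^Tw-\log\det A(w). \tag{1}
$$

A weighted $\ell_1$ penalty only changes $c$, and our upper bounds hold for every $c>0$. They therefore cover each stage of the reweighted estimators of Ying et al. (2020, 2021).

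The function $F$ is coercive and strictly convex. Let $w^*$ be its minimizer and $F^*=F(w^*)$. Optimality along the ray through $w^*$ gives $c^Tw^*=n$.

For connected $w$, let $Q=\mathcal P(w)^\dagger$, and let $R_e=\chi_e^TQ\chi_e$ be the effective resistance. Then

$$
\nabla F=c-R,\qquad \nabla^2F=H,\quad H_{ef}=(\chi_e^TQ\chi_f)^2,\qquad R^Tw=n,\qquad Hw=R .
$$

These identities give a computable bound,

$$
\langle\nabla F(w),w-w^*\rangle=c^Tw-2n+R^Tw^*\;\le\;B(w):=c^Tw+n\Big(\max_e\frac{R_e}{c_e}-2\Big). \tag{2}
$$

### 2.2 The Newton Problem

Put $E_w(u)=A(w)^{-1/2}A(u)A(w)^{-1/2}-I$. The second-order model of $F$ at $w$ is

$$
q_w(u)=c^Tu-\log\det A(w)-\operatorname{Tr}E_w(u)+\tfrac12\|E_w(u)\|^2 .
$$

The *Newton point* and the next iterate are

$$
v=\arg\min_{u\ge0}q_w(u),\qquad w^+=w+\alpha(v-w). \tag{3}
$$

This is the Newton problem of Medvedovsky et al. (2024) without their nonconvex penalty and stabilizing term. As in their convergence theorem, we assume that it is solved exactly. It ranges over all pairs unless a free set is mentioned.

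### 2.3 Initialization

Let $w^{\rm tree}$ have weights $1/c_e$ on a minimum spanning tree for the costs $c$, and zero elsewhere. This is the best tree model, in the sense of Chow and Liu (1968). To bound $B$, we repair it: while some pair has $R_e>2c_e$, add $1/c_e$ to its weight.

**Proposition 1.** *We have $F(w^{\rm tree})-F^*\le n$. The repair stops after at most $11n$ additions, at a point with $B(w)\le12n$.*

The proof is in Appendix A. Each addition is a rank-one update, so the repair costs $O(p^3)$ operations. On the hard instances of Section 5 it adds nothing.

## 3 METHOD

### 3.1 Proximal Newton with Short Steps

Our method differs from (3) with a linesearch only in its step sizes, which are fixed before the first iteration.

> **Algorithm 1: Short-step proximal Newton**
>
> **Input:** costs $c$ and a connected $w^{(0)}$.
>
> **Initialization:** $K=\lceil 500\,B(w^{(0)})^{1/3}\rceil$.
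>
> **For** $t=0,1,2,\dots$
> - Compute the Newton point $v^{(t)}$ at $w^{(t)}$.
> - Set $\alpha_t=18/(K+180-t)$ if $t<K$, and $\alpha_t=1$ otherwise.
> - Update $w^{(t+1)}=w^{(t)}+\alpha_t(v^{(t)}-w^{(t)})$.

**Theorem 1.** *All iterates of Algorithm 1 are connected, and for every $j\ge1$,*

$$
F(w^{(K+j)})-F^*\le2^{-2^j}.
$$

*From the repaired tree, accuracy $\epsilon$ is thus reached in $O(p^{1/3}+\log\log(1/\epsilon))$ iterations.*

The proof is in Appendix B. We have not optimized the constants.

### 3.2 Why Short Steps Help

The quadratic model overcharges large increases of the Laplacian, and the eigenvalues of $E_w(v)$ measure these increases. There are two cases.

If all eigenvalues are $O(1/\alpha)$, a step of length $\alpha$ makes relative progress of order $\alpha$ toward $w^*$. If some eigenvalue is larger, the step increases the Laplacian by a constant factor in that direction. The same Newton point then becomes cheaper in the next model, and the optimal model value drops by order $1/\alpha^2$.

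At distance $B$ from the optimum, the two gains $\alpha B$ and $1/\alpha^2$ balance when $\alpha\approx B^{-1/3}$. The constraint $v\ge0$ keeps every eigenvalue at least $-1$, which prevents the negative eigenvalues from cancelling either gain.

### 3.3 A First-Order Warm Start

Medvedovsky et al. (2024) begin their experiments with a few gradient steps. A version of this practice provably helps. Consider the multiplicative iteration of Silvey et al. (1978),

$$
u^{(0)}_e=\frac{2}{p\,c_e},\qquad u^{(i+1)}_e=u^{(i)}_e\,\frac{R_e(u^{(i)})}{c_e}. \tag{4}
$$

Each step needs one matrix inversion and no Newton problem.

**Theorem 2.** *Let $k=\lceil(p\log p)^{1/4}+\log p\rceil$, and start Algorithm 1 at the average of $u^{(0)},\dots,u^{(k-1)}$. Accuracy $\epsilon$ is reached after $O((p\log p)^{1/4}+\log\log(1/\epsilon))$ multiplicative and Newton iterations in total.*

The proof, in Appendix A, combines Theorem 1 with the analysis of (4) by Cohen et al. (2019).

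## 4 MORE RELATED WORKS

**Self-concordant minimization.** Damped Newton needs $O(F(w^{(0)})-F^*)$ iterations to reach quadratic convergence (Nesterov and Nemirovskii, 1994). Tran-Dinh et al. (2015) extended this bound to proximal Newton. Lemma 1 below is a direct version of their estimates for (1).

Path-following gives square-root bounds. Tran-Dinh et al. (2014) obtain a square root of the barrier parameter with proximal Newton problems, and Tran-Dinh et al. (2018) develop a related homotopy. Dvurechensky and Nesterov (2024) obtain a square root of the initial gap, up to a logarithm, for unconstrained problems. For (1), both quantities are of order $p$. We know of no earlier bound with a smaller exponent that holds for all data.

**Cube-root bounds.** Trading steps of small congestion against a change in an energy goes back to Christiano et al. (2011), and entered interior point methods with Mądry (2013). The closest analysis we know is that of Vladu (2025). He obtains $\widetilde O(n^{1/3})$ interior point iterations for scaling and quadratic programming with M-matrices, using the nonnegativity of the congestion vector. Our two-case argument follows this pattern, with eigenvalues in the role of congestions. The optimal model value that serves as our energy is a variable-metric form of the forward-backward envelope (Patrinos and Bemporad, 2013). Todd and Ye (1996) prove an $\Omega(n^{1/3})$ lower bound for a class of interior point methods for linear programming. Their methods and instances differ from ours.

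**Optimal design.** Problem (1) is a D-optimal design problem for the vectors $\chi_e/\sqrt{c_e}$. The bound of Cohen et al. (2019) for (4) gives objective error $1$ after $O(p\log p)$ steps. Li et al. (2026) obtain a quadratically convergent Newton phase on the optimal face under strict complementarity, which we do not assume. Our tree repair is a variant of the rank-one updates of Khachiyan (1996).

## 5 WORST-CASE RESULTS

### 5.1 Setup

The lower bounds also allow the Newton problem to be restricted to the *free set*

$$
\{e:\ w_e>0\ \text{ or }\ R_e>c_e\}.
$$

Medvedovsky et al. (2024) state their test through an entry of $S-Q$. We use the derivative with respect to the edge weight, which decides whether a zero weight moves under coordinate descent.

A *Newton-span method* starts at $w^{(0)}=w^{\rm tree}$. In iteration $t$ it chooses a scalar $0<\theta_t\le p$ and computes

$$
\delta^{(t)}=\arg\min_{\delta\ge-w^{(t)}}\ \langle\nabla F(w^{(t)}),\delta\rangle+\tfrac{\theta_t}{2}\,\delta^TH(w^{(t)})\,\delta, \tag{5}
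$$

either over all pairs or over the free set. It then moves to any connected nonnegative point of

$$
w^{(0)}+\operatorname{span}\{\delta^{(0)},\dots,\delta^{(t)}\}.
$$

This class contains Algorithm 1, every linesearch, momentum, and exact minimization over all previous directions.

### 5.2 Results: Arbitrary Step Sizes

Let $p=3k+1$ and $r=4k$. Define a tree $\mathcal T$ with edge lengths as follows:

- a path $h_0,h_1,\dots,h_k$, with edges of length $1$;
- for each $s=1,\dots,k$, a leaf $x_s$ attached to $h_0$ and a leaf $y_s$ attached to $h_s$, both by edges of length $r$.

Take a random vector $X$ with $X(h_0)=0$ whose increments along the edges of $\mathcal T$ have variances equal to the lengths. The increments are uncorrelated, except that $X(x_s)-X(h_0)$ and $X(y_s)-X(h_s)$ have covariance $(r-s)/2$. Let $S$ be the covariance of $X$. Then $c_{ab}$ is the distance in $\mathcal T$, except on the *special pairs*:

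$$
c_{x_sy_s}=(2r+s)-(r-s)=r+2s\in(r,\,3r/2]. \tag{6}
$$

The tree $\mathcal T$ is the unique minimum spanning tree, and $R_e\le2c_e$ for all $e$ at $w^{\rm tree}$.

**Theorem 3.** *Let $m=\lfloor(14k\log(16k^3))^{2/3}\rfloor+1$. On this instance, every Newton-span method satisfies*

$$
F(w^{(t)})-F^*\ge\frac{p}{216}\qquad\text{for all }t\le\frac{k}{4m}=\Omega\Big(\frac{p^{1/3}}{\log^{2/3}p}\Big).
$$

The proof is in Appendix C. At the start, every special pair is worth adding, but they all send current through the same path. The first few of them make this path so expensive in the quadratic model that the later ones receive weight exactly zero.

The initial gap is at most $p$, so the method retains a constant fraction of it throughout. By (7) below, the averaged iteration (4) gets below $p/216$ in $O(\log p)$ steps. At this accuracy, the first-order method therefore needs exponentially fewer iterations than any Newton-span method.

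### 5.3 Results: Armijo's Rule

Fix $\sigma\in(0,1/2)$ and $\beta\in(0,1)$. With $\delta=v-w$, Armijo's rule takes the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ such that

$$
F(w+\alpha\delta)\le F(w)+\sigma\alpha\langle\nabla F(w),\delta\rangle .
$$

**Theorem 4.** *From $w^{\rm tree}$, iteration (3) with Armijo's rule reaches $F(w)-F^*\le1$ within $\lceil8p/(\sigma\beta)\rceil$ iterations. Conversely, there is $\xi=\xi(\sigma)>0$ such that for every $p=2k+4$ with $k\ge1$, some covariance $S$ gives*

$$
F(w^{(t)})-F^*\ge\xi k-t\log4-1\qquad\text{for all }t\ge1,
$$

*with or without the free set.*

The proof is in Appendix D. The first Newton point almost disconnects three nodes. The linesearch accepts it because the rest of the graph improves, and the lost weight can then return only geometrically. This instance, unlike that of Theorem 3, is tuned to precision $e^{-\xi k}$.

## 6 CONCLUSION

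The worst-case number of proximal Newton iterations for the Laplacian MLE has exponent $1$ under Armijo's rule and exponent $1/3$ under the best step sizes. A first-order warm start lowers the exponent to at most $1/4$, which no choice of Newton steps from the tree can match.

These results count exactly solved Newton problems. They do not bound the cost of the inner solver, and we make no claim about running times on typical data. The factor $\log^{2/3}p$ between Theorems 1 and 3 remains open. It is also open whether the upper bound extends to a free set, to an exact linesearch, or to a nonconvex penalty kept inside the Newton problem.

---

# Supplementary Materials

## A PROOFS OF PROPOSITION 1 AND THEOREM 2

**Proof of Proposition 1.** The matrix-tree theorem gives $\det A(w)=p\sum_T\prod_{e\in T}w_e$, where $T$ runs over spanning trees. A minimum spanning tree also minimizes $\prod_{e\in T}c_e$. Hence

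$$
\frac{\det A(w^*)}{\det A(w^{\rm tree})}\le\sum_T\prod_{e\in T}c_ew_e^*\le\frac{(c^Tw^*)^n}{n!}=\frac{n^n}{n!}\le\exp(n).
$$

Since $c^Tw^{\rm tree}=c^Tw^*=n$, the gap is at most $n$.

Each addition changes $F$ by $1-\log(1+R_e/c_e)<1-\log3<-1/11$, and increases $c^Tw$ by $1$. So there are at most $11n$ additions. At the end, $c^Tw\le12n$ and $R\le2c$, and therefore $B(w)\le12n$. ∎

**Proof of Theorem 2.** We recall the argument of Cohen et al. (2019). Every iterate of (4) has $c^Tu^{(i)}=n$. Also $c_eu_e^{(k)}=u_e^{(k-1)}R_e(u^{(k-1)})\le1$.

The effective conductance $1/R_e$ is a minimum of linear functions of the weights, so $\log R_e$ is convex. The average $\bar u$ therefore satisfies

$$
\frac{R_e(\bar u)}{c_e}\le\prod_{i<k}\Big(\frac{R_e(u^{(i)})}{c_e}\Big)^{1/k}=\Big(\frac{u_e^{(k)}}{u_e^{(0)}}\Big)^{1/k}\le p^{1/k}.
$$

For any $k\ge\log p$, convexity of $F$ and (2) give

$$
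F(\bar u)-F^*\le B(\bar u)\le n(p^{1/k}-1)\le\frac{2p\log p}{k}. \tag{7}
$$

For the stated $k$, Theorem 1 applies with $K=O((p\log p)^{1/4})$. ∎

## B CONVERGENCE GUARANTEES: PROOF OF THEOREM 1

We first collect estimates for one Newton problem, then show that a potential contracts, and finally check the schedule.

### B.1 Setup

Let $\omega(x)=x-\log(1+x)$. We use three elementary facts:

$$
\omega(x)\le x^2\quad(x\ge-\tfrac12),\qquad xy\le\omega(x)+y^2\quad(x>-1,\ y\le\tfrac12), \tag{8}
$$

$$
\sum_i\omega(Z_{ii})\le\operatorname{Tr}Z-\log\det(I+Z)\quad(Z\succ-I). \tag{9}
$$

The second follows from the first, because $\sup_x\{xy-\omega(x)\}=\omega(-y)$. The third is Hadamard's inequality.

Fix a connected $w$ with Newton point $v$, and put $\delta=v-w$. Let $E=E_w(v)$, with eigenvalues $d_i$. Since $A(v)\succeq0$, we have $d_i\ge-1$. Put $Y=E_w(w^*)$, and define

$$
G=F(w)-F^*,\qquad N=F(w)-q_w(v),\qquad D=\operatorname{Tr}Y-\log\det(I+Y).
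$$

All three quantities are nonnegative. Direct substitution gives

$$
\langle\nabla F(w),w-w^*\rangle=G+D,\qquad \langle\nabla F(w),\delta\rangle=-N-\tfrac12\|E\|^2. \tag{10}
$$

### B.2 Estimates for One Newton Problem

**Lemma 1.**

*(a) We have $\|E\|^2\le2N$ and $\langle E,Y\rangle\ge G+D-N$.*

*(b) For $0\le\alpha\le1/2$, we have $F(w+\alpha\delta)\le F(w)-\alpha N$. In particular, $N\le2G$.*

*(c) If $N\le1/4$, then $v$ is connected, $N(v)\le2N^2$ and $G(v)\le4N^2$.*

**Proof.** (a) Optimality of $v$ gives, for every $u\ge0$,

$$
q_w(u)\ge q_w(v)+\tfrac12\|E_w(u)-E\|^2 .
$$

Taking $u=w$ proves the first claim. For the second, take $u=w^*$ and use $q_w(w^*)=F^*-D+\frac12\|Y\|^2$.

(b) By (10) and (8),

$$
F(w+\alpha\delta)-F(w)=-\alpha N-\tfrac\alpha2\|E\|^2+\sum_i\omega(\alpha d_i)\le-\alpha N .
$$

Taking $\alpha=1/2$ gives $N\le2G$.

(c) Here $\|E\|^2\le1/2$, so $I+E\succ0$ and $v$ is connected. For $u\ge0$, put

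$$
Z=(I+E)^{-1/2}(E_w(u)-E)(I+E)^{-1/2}.
$$

This matrix has the same eigenvalues as $E_v(u)$. First-order optimality of $v$ reads

$$
c^T(u-v)\ge\langle I-E,\;E_w(u)-E\rangle=\langle I-E^2,Z\rangle .
$$

Consequently,

$$
q_v(u)-F(v)\ge-\langle E^2,Z\rangle+\tfrac12\|Z\|^2\ge-\tfrac12\|E\|^4\ge-2N^2 ,
$$

which bounds $N(v)$. Now take $u=w^*$ and work in an eigenbasis of $E$. By (9) and (8),

$$
F^*-F(v)\ge\sum_i\big(\omega(Z_{ii})-d_i^2Z_{ii}\big)\ge-\sum_id_i^4\ge-4N^2. \qquad∎
$$

### B.3 Sufficient Decrease of a Potential

Let $\Phi=q_w(v)-F^*=G-N$ be the optimal model value, measured from $F^*$. Define

$$
\mathcal V=D+4G+\Phi .
$$

Since $0\le N\le2G$,

$$
D+3G\le\mathcal V\le D+5G. \tag{11}
$$

A superscript $+$ denotes evaluation at $w^+=w+\alpha\delta$.

**Lemma 2.** *If $0<\alpha\le1/10$ and $\alpha^3\mathcal V\le1/4000$, then $\mathcal V^+\le(1-\alpha/6)\mathcal V$.*

**Proof.** Call the step *heavy* if some $\alpha d_i>1/10$, and *light* otherwise. In both cases, $1+\alpha d_i\ge9/10$ for all $i$.

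*The model value.* Keep $v$ fixed and move the center of the model to $w_a=w+a\delta$, for $0\le a\le\alpha$. The eigenvalues of $E_{w_a}(v)$ are $\varepsilon_i=(1-a)d_i/(1+ad_i)$. Thus

$$
q_{w_a}(v)=\text{const}+\sum_i\Big(-\log(1+ad_i)-\varepsilon_i+\tfrac12\varepsilon_i^2\Big).
$$

Using $\partial_a\varepsilon_i=-(1+\varepsilon_i)d_i/(1+ad_i)$, we obtain

$$
\partial_a\,q_{w_a}(v)=-(1-a)^2\sum_i\frac{d_i^3}{(1+ad_i)^3}.
$$

An eigenvalue in $[-1,0]$ contributes at most $\frac{10}{9}d_i^2$ to this derivative, because $1+ad_i\ge1-a$. A positive eigenvalue contributes a negative amount. If $\alpha d_i>1/10$, the integral of its contribution over $[0,\alpha]$ is at most

$$
-0.81\cdot\frac{d_i^2}{2}\Big(1-\frac1{(1+\alpha d_i)^2}\Big)\le-\frac{0.81}{200\alpha^2}\cdot\frac{21}{121}\le-\frac1{1500\alpha^2}.
$$

Since $\Phi^+\le q_{w^+}(v)-F^*$ and $\|E\|^2\le2N$,

$$
\Phi^+-\Phi\le\tfrac{20}{9}\alpha N-\frac{\mathbf 1\{\text{heavy}\}}{1500\alpha^2}. \tag{12}
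$$

*The divergence.* Let $y_i>-1$ be the diagonal entries of $Y$ in an eigenbasis of $E$. Then

$$
D^+-D=\sum_i\Big(\log(1+\alpha d_i)-(1+y_i)\frac{\alpha d_i}{1+\alpha d_i}\Big).
$$

Apply $\log(1+x)\le x$ and $\sum_i\alpha^2d_i^2/(1+\alpha d_i)\le\frac29\alpha N$. This gives

$$
D^+-D\le-\alpha\sum_i\frac{y_id_i}{1+\alpha d_i}+\tfrac29\alpha N .
$$

Let $M=\sum_i\max(-y_id_i,0)$. Since $-d_i/2\le1/2$, inequality (8) gives $-y_id_i\le2\omega(y_i)+d_i^2/2$. By (9), it follows that $M\le2D+N$. Dropping the terms with $y_id_i>0$, we get for every step

$$
D^+-D\le\alpha\big(\tfrac{20}{9}D+\tfrac43N\big). \tag{13}
$$

In a light step we keep those terms. They satisfy $1+\alpha d_i\le11/10$, and their numerators sum to $\langle E,Y\rangle+M$. By Lemma 1(a),

$$
\sum_i\frac{y_id_i}{1+\alpha d_i}\ge\tfrac{10}{11}\big(\langle E,Y\rangle+M\big)-\tfrac{10}{9}M\ge\tfrac{10}{11}G+\tfrac{50}{99}D-\tfrac{10}{9}N .
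$$

So in a light step,

$$
D^+-D\le\alpha\big(-\tfrac{10}{11}G-\tfrac12D+\tfrac43N\big). \tag{14}
$$

*Combining the estimates.* Lemma 1(b) gives $4(G^+-G)\le-4\alpha N$. This absorbs the terms in $N$ above, since $\frac{20}{9}+\frac43<4$.

In a light step, (11), (12) and (14) yield

$$
\mathcal V^+-\mathcal V\le-\alpha\big(\tfrac{10}{11}G+\tfrac12D\big)\le-\tfrac\alpha6\mathcal V .
$$

In a heavy step, (11), (12), (13) and the assumption on $\alpha$ yield

$$
\mathcal V^+-\mathcal V\le\tfrac{20}{9}\alpha\mathcal V-\frac1{1500\alpha^2}\le\big(\tfrac{20}{9}-\tfrac83\big)\alpha\mathcal V\le-\tfrac\alpha6\mathcal V. \qquad∎
$$

### B.4 Convergence

**Proof of Theorem 1.** Put $j_t=K+180-t$. We show by induction that $\mathcal V_t\le5(j_t/500)^3$ for $0\le t\le K$.

By (2), (10) and (11), we have $\mathcal V_0\le5B(w^{(0)})\le5(K/500)^3$. Suppose that the claim holds for some $t<K$. Then $\alpha_t=18/j_t\le1/10$, so the next iterate is connected. Moreover,

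$$
\alpha_t^3\mathcal V_t\le5(18/500)^3<1/4000 .
$$

By Lemma 2, $\mathcal V_{t+1}\le(1-3/j_t)\mathcal V_t\le(1-1/j_t)^3\mathcal V_t$, which proves the claim for $t+1$.

At $t=K$ we have $\mathcal V_K\le5(0.36)^3<1/4$, so $N_K\le2G_K\le\frac23\mathcal V_K<1/4$. Lemma 1(c) now applies to all the unit steps. It gives $2N_{K+i}\le2^{-2^i}$, and hence $G_{K+j}\le(2N_{K+j-1})^2\le2^{-2^j}$. The last assertion follows from Proposition 1. ∎

## C PROOF OF THEOREM 3

We first describe the Newton direction across a cut vertex. We then show that one direction reaches only $2m$ new special pairs.

### C.1 Optimality Conditions and Cut Vertices

Fix a connected $w$. Call a pair *allowed* if (5) optimizes over it. In this appendix, $\delta$ denotes $\theta$ times the solution of (5). It minimizes $(c-R)^T\delta+\frac12\delta^TH\delta$ subject to $\delta\ge-\theta w$, and vanishes on pairs that are not allowed.

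Put $\hat R=R-H\delta$. On allowed pairs, the optimality conditions are

$$
\hat R_e\le c_e,\qquad\text{with equality if }\delta_e>-\theta w_e. \tag{15}
$$

**Lemma 3.** *Suppose that deleting a node $z$ from the graph of $w$ leaves $a$ and $b$ in different components $C_a$ and $C_b$. Let $\phi_a$ and $\phi_b$ be the potentials of unit currents from $a$ and from $b$ to $z$, normalized to vanish at $z$. Then*

$$
\hat R_{ab}=\hat R_{az}+\hat R_{zb}-2\sum_{i\in C_a,\;j\in C_b}\delta_{ij}\,\phi_a(i)\phi_b(j), \tag{16}
$$

*and every term of the sum is nonnegative. If $az$ and $zb$ are allowed and $c_{ab}\ge c_{az}+c_{zb}$, then $\delta_{ab}=0$.*

**Proof.** By the maximum principle, $\phi_a$ is nonnegative and vanishes outside $C_a$. The same holds for $\phi_b$ and $C_b$. The potential of a unit current from $a$ to $b$ is $\phi_a-\phi_b$. Therefore $R_{ab}=R_{az}+R_{zb}$, and

$$
(H\delta)_{ab}=\sum_f\delta_f\,(\chi_f^T\phi_a-\chi_f^T\phi_b)^2 .
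$$

Expand the square. The product $(\chi_f^T\phi_a)(\chi_f^T\phi_b)$ vanishes unless $f=ij$ with $i\in C_a$ and $j\in C_b$, and then it equals $-\phi_a(i)\phi_b(j)$. This proves (16). Such pairs have $w_f=0$, so $\delta_f\ge0$.

Finally, suppose that $\delta_{ab}>0$ under the last hypothesis. The term $ij=ab$ of the sum is then positive. By (15) and (16),

$$
c_{ab}=\hat R_{ab}<c_{az}+c_{zb},
$$

a contradiction. ∎

### C.2 The Advance of the Front

Consider the instance of Section 5.2. Give $h_0$ level $0$, and give $h_s,x_s,y_s$ level $s$. The level of a pair is the larger level of its endpoints. We say that $w$ has *front at most $\ell$* if it agrees with $w^{\rm tree}$ on all pairs of level above $\ell$.

The graph of such a $w$ is arbitrary on the nodes of level at most $\ell$. Every edge $e$ of $\mathcal T$ of higher level is a bridge with $R_e=c_e$, and splits the nodes in the same way as it does in $\mathcal T$.

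**Lemma 4.** *If $w$ is connected and has front at most $\ell$, then $\delta$ vanishes on all pairs of level above $\ell+2m$.*

**Proof.** *Step 1: above level $\ell$, only tree edges and special pairs move.* Let $ab$ be any other pair, with $b$ of level above $\ell$. Let $z$ be the neighbor of $b$ on the path to $a$ in $\mathcal T$. The edge $zb$ is a bridge, so $z$ separates $a$ from $b$. Since no cost exceeds the tree distance, $c_{ab}\ge c_{az}+c_{zb}$.

If $az$ is allowed, Lemma 3 gives $\delta_{ab}=0$. Otherwise the free set is in use and $R_{az}\le c_{az}$. Then $R_{ab}=R_{az}+c_{zb}\le c_{ab}$, so $ab$ is not allowed either.

*Step 2: tree edges.* For $s>\ell$, write

$$
\delta_s=\delta_{x_sy_s}\ge0,\qquad V_s=\sum_{i\ge s}\delta_i,\qquad R_s=R_{h_0h_s}.
$$

We have $R_s\ge s-\ell$, and $R_{s+1}=R_s+1$. The special pairs with $s>\ell$ are allowed, since their resistance is at least $2r$.

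Let $e$ be a tree edge of level $s>\ell$. The potential of a unit current through $e$ is constant on each side of $e$, with a jump of $c_e$. By Step 1,

$$
\hat R_e=c_e-c_e^2(\delta_e+W_e),
$$

where $W_e=\delta_s$ for the two leaf edges and $W_e=V_s$ for the path edge. Conditions (15) give $\delta_e=-\min(W_e,\theta w_e)$. Hence

$$
c_e-c_e^2W_e\le\hat R_e\le c_e,\qquad\text{and }\delta_e=0\text{ if }W_e=0. \tag{17}
$$

Let $u$ be the largest $s>\ell$ with $\delta_s>0$, or $u=\ell$ if there is none. By Step 1 and (17), $\delta$ vanishes above level $u$. It remains to prove that $u\le\ell+2m$.

*Step 3: a recursion.* For $s>\ell$, define

$$
\nu_s=r-2s+\hat R_{h_0h_s}.
$$

For $s\ge\ell+2$, apply (16) with $(a,z,b)=(h_0,h_{s-1},h_s)$. For $i\ge s$ we have $\phi_a(x_i)=R_{s-1}$ and $\phi_b(y_i)=1$. Thus $\hat R_{h_0h_s}\le\hat R_{h_0h_{s-1}}+1-2R_{s-1}V_s$, that is,

$$
\nu_{s-1}\ge\nu_s+1+2R_{s-1}V_s. \tag{18}
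$$

For $s>\ell$, apply (16) with $(x_s,h_0,y_s)$, and then with $(h_0,h_s,y_s)$. By Step 1, only the pair $x_sy_s$ contributes to either sum. The two contributions are $\delta_sr(R_s+r)$ and $\delta_sR_sr$, so

$$
\hat R_{x_sy_s}=\hat R_{x_sh_0}+\hat R_{h_0h_s}+\hat R_{h_sy_s}-\delta_s(2r^2+4rR_s).
$$

Together with (6) and (17), this gives

$$
\nu_s-4r(r+R_s)\delta_s\;\le\;\hat R_{x_sy_s}-c_{x_sy_s}\;\le\;\nu_s-2r^2\delta_s .
$$

By (15), we conclude that

$$
\delta_s\ge\frac{\nu_s}{4r(r+R_s)},\qquad\text{and }\nu_s>0\text{ whenever }\delta_s>0. \tag{19}
$$

We also need an upper bound on $\nu_s$. If $h_0h_s$ is allowed, then $\hat R_{h_0h_s}\le s$. If it is not, then $R_s\le s$. The entries of $H$ are nonnegative, so $\hat R\le R+\theta Hw=(1+\theta)R$. In both cases,

$$
\nu_s\le r+pk\le8k^2. \tag{20}
$$

*Step 4: exponential growth.* Suppose that $u\ge\ell+2m+1$, which implies $m\le k$. By (18) and (19), $\nu_s>0$ for $\ell<s\le u$, and $\nu_{u-1}\ge1$.

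Let $u-m\le s\le i\le u$. Then $R_{s-1}\ge m$ and $R_i\le R_{s-1}+k$. By (19), and since $r=4k$,

$$
2R_{s-1}\delta_i\ge\frac{R_{s-1}\,\nu_i}{2r(r+k+R_{s-1})}\ge\frac{m\,\nu_i}{2r(r+k+m)}\ge\kappa^2\nu_i,\qquad\kappa:=\frac{\sqrt m}{7k}\le1 .
$$

Put $\Sigma_s=\sum_{i=s}^u\nu_i$ and $Z_s=\nu_s+\kappa\Sigma_s$. For $u-m\le s\le u$, inequality (18) now gives $\nu_{s-1}\ge\nu_s+\kappa^2\Sigma_s$. Therefore

$$
Z_{s-1}=(1+\kappa)\nu_{s-1}+\kappa\Sigma_s\ge(1+\kappa)Z_s .
$$

Starting from $Z_{u-1}\ge1$ and using (20), we obtain

$$
\exp(\kappa m/2)\le(1+\kappa)^m\le Z_{u-m-1}\le16k^3 .
$$

This says that $m^{3/2}\le14k\log(16k^3)$, contrary to the definition of $m$. ∎

### C.3 The Remaining Gap

**Proof of Theorem 3.** By Lemma 4 and induction, $w^{(t)}$ has front at most $2mt$. For $t\le k/(4m)$, at least $k/2$ special pairs lie above the front.

Let $\Gamma$ be the Gram matrix of their vectors $\chi_{x_sy_s}$ in the inner product $Q$. Each of these pairs has two leaf edges of its own, each with resistance $r$. Hence

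$$
\Gamma_{ss'}=2r\,\mathbf 1\{s=s'\}+\chi_{h_0h_s}^TQ\chi_{h_0h_{s'}},\qquad\text{so}\qquad\Gamma\succeq2rI .
$$

Add weight $1/(6r)$ to each of these pairs. The log-determinant increases by $\log\det(I+\Gamma/(6r))$, which is at least $\log(4/3)$ per pair. By (6), the cost increases by at most $1/4$ per pair. Since $\log(4/3)-1/4>1/27$, we get

$$
F(w^{(t)})-F^*\ge k/54\ge p/216. \qquad∎
$$

## D PROOF OF THEOREM 4

### D.1 Upper Bound

By (10) and Lemma 1(a), $N\le-\langle\nabla F,\delta\rangle\le2N$. Lemma 1(b) then shows that Armijo's condition holds for every $\alpha\le1/2$. The accepted step is at least $\beta/2$, and it decreases $F$ by at least $\sigma\beta N/2$.

If $N\le1/4$, then convexity and Lemma 1(c) give

$$
G=F(w)-F(v)+G(v)\le2N+4N^2<1 .
$$

So while $G>1$, every iteration decreases $F$ by at least $\sigma\beta/8$. The initial gap is at most $n$ by Proposition 1, and the bound follows.

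### D.2 Lower Bound

*The instance.* Since $\sigma<1/2$, we can choose $\rho\in(0,1/2)$ so small that

$$
\xi:=2(1-\sigma)\rho^2+\log(1-\rho^2)>0 .
$$

Put $\eta=\exp(-\xi k)$. Take a center $o$ and $2k+3$ leaves, divided into one triple and $k$ couples, which we call blocks. The variable at $o$ is zero, and the leaves have unit variance. Their correlation is $(1-\eta)/2$ within the triple, $\rho$ within a couple, and zero between blocks. Let $S_0$ be their covariance matrix.

The spokes at $o$ have cost $1$, and all other pairs have cost greater than $1$. So $w^{\rm tree}$ is the star with unit weights, and it satisfies $R\le2c$.

In this proof we represent a Laplacian by deleting the row and column of $o$. This changes $F$ by a constant and leaves the eigenvalues of $E$ unchanged. The initial matrix is then $I$.

*The first step.* The unconstrained minimizer of the model is the matrix $2I-S_0$. Its off-diagonal entries are nonpositive. Its row sums, which are the spoke weights, equal $\eta$ in the triple and $1-\rho$ in the couples. It is therefore feasible, and its new edges lie in the free set. So it is the Newton point in both versions of the method.

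We have $E=I-S_0$, $\operatorname{Tr}E=0$ and $\langle\nabla F,\delta\rangle=-\|E\|^2$. The eigenvalues of $I+E$ are $1\pm\rho$ for each couple, and $\eta,(3-\eta)/2,(3-\eta)/2$ for the triple. Hence

$$
-\log\det(I+E)\le-k\log(1-\rho^2)+\xi k=2(1-\sigma)k\rho^2\le(1-\sigma)\|E\|^2 .
$$

It follows that

$$
F(v)-F(w)=-\|E\|^2-\log\det(I+E)\le\sigma\langle\nabla F,\delta\rangle .
$$

Armijo's rule accepts the unit step, after which the spokes of the triple have total weight $3\eta$.

*The later steps.* We claim that every iterate has no edges between blocks and is invariant under permutations within a block. Suppose that this holds at the current iterate. Connectedness then makes all spokes positive, so they are allowed. Leaves $a,b$ in different blocks have $c_{ab}=c_{ao}+c_{ob}$, and Lemma 3 shows that no edge between them appears. Invariance is preserved because the Newton point is unique. This proves the claim.

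Let $A_3(w)$ be the $3\times3$ block of the triple, and put $U=A_3(w)^{-1/2}A_3(v)A_3(w)^{-1/2}$. We have $\hat R=2R-Hv$, and $H_{ef}=0$ for edges of different blocks. Multiply (15) by $v_e$ and sum over the six pairs among $o$ and the triple:

$$
0\le\sum_ev_ec_e=2\operatorname{Tr}U-\|U\|^2\le2\sqrt3\,\|U\|-\|U\|^2 .
$$

Thus $A_3(v)\preceq4A_3(w)$. The total spoke weight of the triple is $\mathbf 1^TA_3(w)\mathbf 1$, so it grows by a factor of at most $4$ per iteration. After $t\ge1$ iterations it is at most $4^t\eta$.

These spokes form a cut, so each of them has effective resistance at least $4^{-t}/\eta$. Adding unit weight to one of them costs $1$ and increases the log-determinant by at least $\log(4^{-t}/\eta)$. Therefore

$$
F(w^{(t)})-F^*\ge\xi k-t\log4-1. \qquad∎
$$
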